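# The Price of Adaptivity in Stateless Data Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who react to published models can write information about a record back into a database, where it survives the record's deletion. Chourasia and Shah defined a deletion guarantee that accounts for this, and met it without secret state using noisy gradient descent. At a fixed deletion budget $\varepsilon$, their excess risk grows linearly with the number $T$ of releases that users observe. We give a stateless mechanism for regularized smooth convex losses whose excess risk is $O\big(\frac{d}{\varepsilon n^2}(\sqrt T+\frac{rT}{n})\big)$ instead of $O\big(\frac{dT}{\varepsilon n^2}\big)$. Here $n$ is the database size, $d$ the dimension, and $r$ the number of records edited per request. The mechanism retains their privacy and non-adaptive deletion guarantees. We also prove lower bounds showing that both terms are necessary for large databases.

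## 1 Introduction

A company that trains models on personal data must honor erasure requests while it keeps publishing updated models. These two activities interact. People decide to leave, join or change their records after seeing what the models do. The remaining database can therefore carry information about a person who has left, and even exact retraining can reveal it.

Chourasia and Shah [1] identified this problem and proposed a remedy. The curator must be *stateless*, remembering only the current database and the published model. In addition, the model released after a deletion must be close to a random variable that never depended on the deleted record.

Their main theorem [1, Theorem 5.1] concerns regularized smooth convex losses. It shows that noisy gradient descent (Noisy-GD) is $(q,\varepsilon_{\rm dp})$-Rényi differentially private, deletes at level $\varepsilon_{\rm dd}$ under non-adaptive requests, and has excess risk $O(qd/(\varepsilon_{\rm dp}n^2))$. If the requester observes $T$ releases, their deletion level becomes $\varepsilon_{\rm dd}+T\varepsilon_{\rm dp}$ [1, Theorem 4.3]. Holding it at $\varepsilon$ multiplies the risk by $T$.

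*Must the risk grow linearly with the number of observed releases?* We show that it need not. Our curator minimizes an objective with a random linear perturbation and refreshes only a small part of the perturbation at each request. It does not store the perturbation, because one gradient evaluation at the published model recovers it. For constant Rényi order and condition number, the mechanism

- **(1.)** is Rényi differentially private,
- **(2.)** deletes at any prescribed level $\varepsilon_{\rm dd}$ under non-adaptive requests,
- **(3.)** deletes at level $\varepsilon$ when the requester observes $T$ consecutive releases, and
- **(4.)** has excess risk $O\big(\frac{d}{\varepsilon n^2}(\sqrt T+\frac{rT}{n})\big)$.

For example, suppose a constant fraction of the database is replaced one record at a time, in full view of the users. The risk falls from $O(d/(\varepsilon n))$ to $O(d/(\varepsilon n^{3/2}))$.

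*Can adaptivity be made cheaper still?* For a stateless curator it cannot. When $n$ is large and $\varepsilon_{\rm dd}\le\varepsilon/\sqrt T$, guarantees (1.)–(3.) force risk $\Omega(d\sqrt T/(\varepsilon n^2))$, even for linear losses and single-record requests. A second lower bound shows that the term $rT/n$ is necessary even with secret state.

Much subsequent work on convex unlearning treats a single request or non-adaptive sequences [2–6]. Two recent papers are closer to ours.

Kuang and Xia [7] use random-walk noise for Newton unlearning under adaptive requests. They compare with a retraining run that starts from the same data, so their guarantee does not hide a record that earlier requests have re-encoded.

Kaplan et al. [8], following the attacks of Cohen et al. [9], combine deletion with privacy of all releases. For linear statistics they obtain polylogarithmic dependence on $T$ from the tree mechanism [10], which keeps secret noise.

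To our knowledge, the factor $T$ had not been improved for the stateless problem of [1], and no lower bound growing with $T$ was known for it.

## 2 Preliminaries

### 2.1 Indistinguishability and Differential Privacy

The Rényi divergence of order $q>1$ is
$$R_q(P\|P')=\frac1{q-1}\log \mathbb E_{P}\big[(dP/dP')^{q-1}\big],$$
and is infinite unless $P\ll P'$. A mechanism is *$(q,\varepsilon)$-Rényi DP* if its output laws on any two databases that differ in one position have divergence at most $\varepsilon$ [11]. Appendix B collects the properties we use.

### 2.2 (Adaptive) Data Deletion

A database is a tuple $D\in\mathcal X^n$. The replacement $\langle j,y\rangle$ writes $y$ in position $j$. A request $u$ consists of at most $r\le n$ replacements at distinct positions, and $D\circ u$ is the edited database.

A *stateless curator* is a pair $(A,\bar A)$ of algorithms that use fresh randomness at every call. It publishes
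$$\Theta_0=A(D_0),\qquad \Theta_t=\bar A(D_{t-1},u_t,\Theta_{t-1}),\qquad\text{where } D_t=D_{t-1}\circ u_t .$$

**Definition 2.1 (Requester).** An *$r$-requester* has a fixed set $\mathcal S\subseteq\{0,1,\dots\}$ of observed steps. It chooses $u_t$ as a function of $t$ and $(\Theta_s)_{s\in\mathcal S,\,s<t}$. It is *non-adaptive* if $\mathcal S=\emptyset$. For an integer $p\ge1$ and $p\le T\le\infty$, it is *$(p,T)$-adaptive* if $|\mathcal S|\le p$ and $\mathcal S$ lies in an interval of $T$ consecutive steps.

The $p$-adaptive requesters of [1] are the case $T=\infty$. The case $p=T$ is full adaptivity for $T$ steps. In every case the interaction continues forever.

**Definition 2.2 (Data-deletion [1]).** The pair $(A,\bar A)$ satisfies *$(q,\varepsilon)$-data-deletion* under a class of requesters if the following holds. For each requester in the class, step $i\ge1$, request $u$ and replacement $\langle j,y\rangle\in u$, there is a randomized map $\pi$ such that
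$$R_q\big(\bar A(D_{i-1},u,\Theta_{i-1})\,\big\|\,\pi(D_0\circ\langle j,y\rangle)\big)\le\varepsilon\qquad\text{for all }D_0 .$$

As in the proofs of [1], the last request $u$ is fixed in advance and $\pi$ may depend on it.

### 2.3 (Un)Learning Framework: ERM

Each loss $\ell(\cdot\,;x):\mathbb R^d\to\mathbb R$ is twice continuously differentiable, convex, $L$-Lipschitz and $\beta$-smooth. For $\lambda>0$, let
$$F_D(\theta)=\frac1n\sum_{x\in D}\ell(\theta;x)+\frac\lambda2\|\theta\|^2,\qquad \kappa=\frac{\lambda+\beta}{\lambda}.$$
The excess empirical risk is $\operatorname{err}(\Theta;D)=\mathbb E[F_D(\Theta)-\min F_D]$.

**Problem definition.** Given $q>1$, $0<\varepsilon_{\rm dd}\le\varepsilon$ and $p,T,r$, we seek a stateless pair with the smallest $\alpha$ such that

- **(1.)** $A$ and each map $\bar A(\cdot,u,\theta)$ are $(q,\varepsilon)$-Rényi DP;
- **(2.)** the pair satisfies $(q,\varepsilon_{\rm dd})$-data-deletion under non-adaptive $r$-requesters;
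- **(3.)** the pair satisfies $(q,\varepsilon)$-data-deletion under $(p,T)$-adaptive $r$-requesters;
- **(4.)** $\operatorname{err}(\Theta_t;D_t)\le\alpha$ for every $D_0$, every $r$-requester and every $t\ge0$.

These are the three objectives of [1], together with the adaptive guarantee that they are designed to imply. Noisy-GD with $\varepsilon_{\rm dp}=\varepsilon/(p+1)$ achieves
$$\alpha=O\Big(\kappa p\cdot\frac{qdL^2}{\lambda\varepsilon n^2}\Big).\tag{1}$$

## 3 Stateless Deletion Must Pay for Adaptivity

In this section the universe contains the *linear records* $y$, with $\|y\|\le L$ and $\ell(\theta;y)=-\langle y,\theta\rangle$. The letter $c$ denotes a positive absolute constant.

**Threat model.** Definition 2.2 protects the initial record at position $j$ at every step that overwrites $j$. This includes late steps, and steps at which $j$ has already been overwritten once. A requester can therefore observe the curator, form an estimate of the record, and later write that estimate into the database. An accurate curator will republish it. This re-encoding idea comes from [1, Theorem 4.5]. We use the following quantitative form.

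**Lemma 3.1 (Deletion limits what the requester learns).** Let $n\ge2$, $\varepsilon\le1$ and $1\le k\le d$. Suppose a curator meets (3.) and (4.) with $\alpha\le L^2\varepsilon^2/(8\lambda k^2)$. Let $(D^x)_{x\in\{\pm1\}^k}$ be databases that agree outside one position. Run any $(p,T)$-adaptive $r$-requester from $D^x$, with $x$ uniform. Then $m=\mathbb E[x\mid(\Theta_s)_{s\in\mathcal S}]$ satisfies $\mathbb E\|m\|^2\le7\varepsilon$.

**The cost of statelessness.** A curator can follow a sequence of deletions in two ways. It can measure each record as it leaves, which accumulates noise. Or it can measure the remaining records again, which spends their privacy. The next theorem shows that no combination improves on $\sqrt T$.

**Theorem 3.2.** Let $\varepsilon\le1/28$, $p=T\ge2$, $r\ge1$ and $n\ge2T+(d/\varepsilon)^2$. For linear records, every stateless pair meeting (1.)–(4.) with $\varepsilon_{\rm dd}\le\varepsilon/\sqrt T$ has
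$$\alpha\ge c\,\frac{dL^2}{\lambda\varepsilon n^2}\sqrt T .$$
If objective (2.) is dropped, we still have $\alpha\ge cL^2\sqrt T/(\lambda n^2)$.

Dwork et al. [10] showed that counters with continually exposed memory need polynomial error. Their counter cannot reread its input, whereas our curator can reread the whole current database. Our proof is a martingale version of the fingerprinting method [12].

**The cost of turnover.** In about $n/r$ requests, a requester can move the minimizer to a new region, where the surviving records answer a new query.

**Theorem 3.3.** Let $\varepsilon\le1/28$, $\beta\ge\lambda$ and $K=\min\{p,\lceil rT/(2n)\rceil\}$. Suppose $K\le2^{\lfloor d/2\rfloor}$ and $n\ge dK\varepsilon^{-3/2}$. There is a loss as in Section 2.3 for which every curator meeting (3.) and (4.), stateless or not, has
$$\alpha\ge c\,\frac{dL^2}{\lambda\varepsilon n^2}K .$$

The construction follows the sequential embedding idea of Jain et al. [13]. Taking $T=\infty$ shows that the factor $p$ in (1) cannot be improved when observations are arbitrarily far apart. This is why Definition 2.1 records their span.

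## 4 Deletion Using Persistent Objective Perturbation

Let $\Phi_D(z)$ be the minimizer of $F_D(\theta)-\langle z,\theta\rangle$. Thus $\Phi_D=(\nabla F_D)^{-1}$ is a $(1/\lambda)$-Lipschitz diffeomorphism. Releasing $\Phi_D(Z)$ for a random $Z$ is objective perturbation [14, 15], which Guo et al. [16] brought to unlearning.

An exact minimizer cannot be computed in finitely many steps, but its rounding to a randomly shifted grid can. This use of subtractive dithering [17] plays the role of the extra noise in approximate minima perturbation [18].

> **Algorithm 1: $\mathrm{Solve}(D,z,w_0)$, with grid width $\nu$.**
>
> 1. Draw $U$ uniformly from $[0,1)^d$. Tile $\mathbb R^d$ by cubes of side $\nu$ centered at the points of $\nu(\mathbb Z^d+U)$.
> 2. Run SVRG [19] on $G(\theta)=F_D(\theta)-\langle z,\theta\rangle$ from $w_0$, with $n$ inner steps per epoch and step size $1/(\lambda\sqrt{\kappa n})$. Let $w_k$ be the iterate after $k$ epochs.
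> 3. Stop when the closed ball of radius $\|\nabla G(w_k)\|/\lambda$ around $w_k$ lies in the interior of one cube. Return that cube's center.

**Definition 4.1 (Persistent objective perturbation).** Fix a noise scale $\sigma$ and a refresh rate $\gamma\in(0,1]$, and put $a=1-\gamma$. With a fresh $\xi\sim\mathcal N(0,I_d)$ at every call, define
$$A(D)=\mathrm{Solve}(D,\sigma\xi,0),$$
$$\bar A(D,u,\theta)=\mathrm{Solve}\big(D\circ u,\ a\nabla F_D(\theta)+\sqrt{1-a^2}\,\sigma\xi,\ \theta\big).$$

### 4.1 Deletion and Utility Under Adaptivity

**Theorem 4.1 (Utility, privacy, adaptive deletion, and computation).** In the setting of Section 2.3, suppose $n\ge100\kappa\max\{q,\sqrt{pqd/\varepsilon}\}$. Define
$$M=\min\Big\{p,\ \sqrt T+\frac{\kappa rT}{n}\Big\}.$$
Let $\gamma=1$ if $M=p$, and $\gamma=M/T$ otherwise. Set
$$\sigma^2=\frac{10^4qML^2}{\varepsilon n^2},\qquad \zeta=\frac{\min\{1,\varepsilon_{\rm dd}/q\}}{100p},\qquad \nu=\frac{\sigma\sqrt{\gamma^3\zeta}}{\lambda\kappa\sqrt d}.$$
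Then the stateless pair of Definition 4.1 has the following properties.

- **(1.)** $A$ and $\bar A$ are $(q,\varepsilon)$-Rényi DP.
- **(2.)** It satisfies $(q,\varepsilon_{\rm dd})$-data-deletion under all non-adaptive $r$-requesters.
- **(3.)** It satisfies $(q,\varepsilon)$-data-deletion under all $(p,T)$-adaptive $r$-requesters.
- **(4.)** For every $D_0$, every $r$-requester and every $t\ge0$,
$$\operatorname{err}(\Theta_t;D_t)\le\frac{2d\sigma^2}{\lambda}=O\Big(M\cdot\frac{qdL^2}{\lambda\varepsilon n^2}\Big).$$
- **(5.)** Each request uses $O\big(n+n\frac{\log H}{\log(n/\kappa)}\big)$ single-record gradients in expectation, where $H=\kappa dpr\,(\varepsilon/q+q/\varepsilon_{\rm dd})$.

All hidden constants are absolute.

The factor $\kappa p$ in (1) is thus replaced by $M\le p$. At $p=1$ we recover the three guarantees of [1, Theorem 5.1]. Now take $p=T$, with $q$ and $\kappa\ge2$ constant. When the hypotheses of Theorems 3.2, 3.3 and 4.1 all hold, the optimal worst-case risk is
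$$\Theta\Big(\frac{dL^2}{\lambda\varepsilon n^2}\Big(\sqrt T+\frac{rT}n\Big)\Big).$$

The rate has a short explanation. Measure privacy loss in units of one independent release.

- A record that stays in the database affects an update only through the difference of its gradients at consecutive models, and through a $\gamma$ fraction of its gradient. Smoothness makes the difference small, as in private variance reduction [20]. Once $\gamma\ge\kappa r/n$, such a record pays $O(\gamma)$ per step.
- A record pays $O(1/\gamma)$ once, when it leaves.

Minimizing $\gamma T+1/\gamma$ subject to $\gamma\ge\kappa r/n$ gives $M$.

| Mechanism | Secret state? | Factor multiplying $\frac{dL^2}{\lambda\varepsilon n^2}$ |
|---|---|---|
| Tree mechanism [10, 8], linear losses only | Yes | $\operatorname{polylog}T$ |
| Noisy-GD [1] | No | $O(T)$ |
| Theorem 4.1 | No | $O(\sqrt T+rT/n)$ |
| Lower bound (Theorems 3.2 and 3.3) | No | $\Omega(\sqrt T+rT/n)$ |

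*Table 1: Excess risk when $T$ consecutive releases are observed, for constant $q$ and $\kappa$, under the hypotheses of each result.*

**Remark 4.2 (Range and cost).** The bound (1) improves on the trivial risk $L^2/(2\lambda)$ only when $n=\Omega(\sqrt{\kappa pqd/\varepsilon})$. For constant $q$ and $\kappa$, our condition on $n$ is the same up to a constant. We have not optimized constants.

If $H\le(n/\kappa)^{O(1)}$, a request costs $O(n)$ gradients, compared with at least $4n\kappa\log(5\kappa)$ in [1]. The factor $1/\log(n/\kappa)$ is a known feature of SVRG [21]. The same solver also retrains quickly, so our advantage over retraining with fresh noise lies in the risk. Running time is not part of the release.

**Remark 4.3 (Periodic retraining).** A curator could ignore requests between occasional private retrainings, as in [13]. In high dimension this can give smaller risk. However, the deleted record remains in the model until the next retraining, so objective (2.) is certified only at the privacy level of a single release.

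## 5 Conclusions

For smooth convex losses, observing $T$ consecutive releases costs a stateless curator a factor $\sqrt T+rT/n$ in risk, where the previous guarantee cost a factor $T$. Our lower bounds match this for large databases and constant $q$ and $\kappa$. The optimal dependence on $q$ and $\kappa$, the exact rate for $T\gg n$, and the non-convex case remain open.

# Appendix

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\lVert X\rVert_{L^2}$ | Root mean square norm of a random vector |
| $x_{-j}$, $\Theta_{\le t}$ | All records except the $j$th; releases up to step $t$ |
| $\operatorname{avg}_R$ | Average over $j\in R$ |
| $\xi$, $W$ | Standard Gaussian vector; independent uniform vector in $[-\frac12,\frac12]^d$ |
| $\bar q$ | A generic Rényi order |

## B Divergence Measures and Their Properties

Rényi divergence is nondecreasing in its order, dominates KL divergence, and does not increase under post-processing. We also use Pinsker's inequality and two facts from [11, Proposition 7 and Corollary 4]:
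$$R_{\bar q}\big(\mathcal N(v,s^2I)\,\|\,\mathcal N(v',s^2I)\big)=\frac{\bar q\|v-v'\|^2}{2s^2},\tag{2}$$
$$R_{\bar q}(P_1\|P_3)\le\frac{\bar q-1/2}{\bar q-1}R_{2\bar q}(P_1\|P_2)+R_{2\bar q-1}(P_2\|P_3).$$
Applying the second fact at orders $2q$ and $4q$ gives
$$R_{2q}(P_1\|P_4)\le\tfrac32\big[R_{8q}(P_1\|P_2)+R_{8q}(P_2\|P_3)+R_{8q}(P_3\|P_4)\big].\tag{3}$$

**Lemma B.1.** Let $x$ be uniform on $\{\pm1\}^k$. Suppose every conditional law of $Y$ given $x$ has KL divergence at most $\varepsilon$ from one fixed law. Then $|\mathbb E\langle\phi(Y),x\rangle|\le\sqrt{2\varepsilon}\,\|\phi(Y)\|_{L^2}$ for every $\phi$.

*Proof.* The hypothesis bounds the mutual information: $I(x;Y)\le\varepsilon$. Pinsker's inequality and independence of the coordinates give
$$\mathbb E\|\mathbb E[x\mid Y]\|^2\le2\sum_l I(x_l;Y)\le2I(x;Y).$$
Now apply Cauchy–Schwarz. ∎

**Lemma B.2 (Composition with random budgets).** Let $P,P'$ be laws of a finite sequence. Suppose the conditional laws of entry $l$, given the same past, have order-$2q$ divergence at most $c_l$, a function of that past. Then
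$$R_q(P\|P')\le\frac1{2(q-1)}\log\mathbb E_P\exp\Big(2(q-1)\sum_lc_l\Big).$$

*Proof.* Let $\tau=q-1$ and let $\Lambda_l$ be the conditional log-likelihood ratio. The bound at order $2q-1$ gives $\mathbb E_P[e^{2\tau(\Lambda_l-c_l)}\mid\text{past}]\le1$. Hence $\mathbb E_Pe^{2\tau\sum(\Lambda_l-c_l)}\le1$. By Cauchy–Schwarz, $\mathbb E_Pe^{\tau\sum\Lambda_l}\le(\mathbb E_Pe^{2\tau\sum c_l})^{1/2}$. ∎

The next lemma uses the cancellation of the Jacobian's trace that underlies Ramer's formula [22].

**Lemma B.3 (Nonlinear Gaussian shift).** Let $h:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\|h(0)\|\le\mu$ and $\|\nabla h\|_{\rm op}\le\omega\le1/(4\bar q)$. Let $P'$ be the law of $Y$, where $Y+h(Y)\sim\mathcal N(0,I)$. Then
$$R_{\bar q}(\mathcal N(0,I)\|P')\le\bar q\,(2\mu^2+4d\omega^2).$$

*Proof.* Put $\tau=\bar q-1$ and let $\varphi$ be the standard Gaussian density. Both $y\mapsto y+h(y)$ and $y\mapsto y-\tau h(y)$ are diffeomorphisms. The density of $P'$ is $\varphi(y+h)\det(I+\nabla h)$. Completing the square,
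$$e^{\tau R_{\bar q}}=\int\varphi(y-\tau h)\,e^{\tau\bar q\|h\|^2/2}\,\det(I+\nabla h)^{-\tau}\,dy .$$

For $\|B\|_{\rm op}\le1/2$, the power series of the logarithm gives $|\log\det(I+B)-\operatorname{tr}B|\le d\|B\|_{\rm op}^2$. Apply this to $B=\nabla h$ and $B=-\tau\nabla h$. The traces cancel, leaving
$$\det(I+\nabla h)^{-\tau}\le e^{\tau\bar qd\omega^2}\det(I-\tau\nabla h).$$

Substitute $v=y-\tau h(y)$. Since $\|h\|\le\mu+\omega\|v\|+\|h\|/4$, we have $\|h\|^2\le4(\mu^2+\omega^2\|v\|^2)$. Integrating against $\varphi(v)$ gives
$$e^{\tau R_{\bar q}}\le e^{\tau\bar q(2\mu^2+d\omega^2)}\,(1-4\tau\bar q\omega^2)^{-d/2}.$$
As $4\tau\bar q\omega^2\le1/4$, the last factor is at most $e^{(8/3)\tau\bar qd\omega^2}$. ∎

## C Proofs for Section 3

By strong convexity, objective (4.) implies
$$\mathbb E\|\Theta_t-\arg\min F_{D_t}\|^2\le2\alpha/\lambda.\tag{4}$$
For a database of linear records, the minimizer is $\frac1{\lambda n}\sum_{y\in D}y$.

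### C.1 Proof of Lemma 3.1

Let $j$ be the position where the databases differ, and identify $\mathbb R^k$ with the first $k$ coordinates. Modify the requester after its last observation. It computes $m$ and overwrites all $n$ positions with the linear record $Lm/\sqrt k$. At a fixed later step $i$, it issues $\{\langle j,0\rangle\}$. The modified requester is still $(p,T)$-adaptive.

Let $\hat m$ be the first $k$ coordinates of $\frac{\lambda n\sqrt k}{(n-1)L}\Theta_i$. By (4),
$$\mathbb E\|\hat m-m\|^2\le8k\lambda\alpha/L^2\le\varepsilon^2/k.$$
The database $D^x\circ\langle j,0\rangle$ does not depend on $x$. So by objective (3.), Lemma B.1 applies to $\Theta_i$. Writing $\mu=\|m\|_{L^2}$,
$$\mu^2=\mathbb E\langle m,x\rangle\le\mathbb E\langle\hat m,x\rangle+\varepsilon\le(\mu+\varepsilon)\sqrt{2\varepsilon}+\varepsilon\le\frac{\mu^2}2+(2+\sqrt2)\varepsilon.$$
Hence $\mu^2\le7\varepsilon$. ∎

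### C.2 Proof of Theorem 3.2

We will need the information released at different deletion steps to be orthogonal. The following lemma arranges this.

**Lemma C.1.** Let $X$ take finitely many values. Suppose the conditional laws of $Y$ given $X$ are pairwise within total variation $1/2$. For each square-integrable, mean-zero vector $\Delta(Y)$, there is $\tilde\Delta(X,Y)$ with
$$\mathbb E[\tilde\Delta\mid X]=0,\qquad\mathbb E[\tilde\Delta\mid Y]=\Delta,\qquad\mathbb E\|\tilde\Delta\|^2\le2\,\mathbb E\|\Delta\|^2.$$

*Proof.* Work one coordinate at a time, and let $E_X,E_Y$ be the conditional expectation operators. On functions of $X$, the operator $E_XE_Y$ is self-adjoint and positive semidefinite. By hypothesis it multiplies oscillation by at most $1/2$. Its eigenvalues on mean-zero functions are therefore at most $1/2$. By adjointness, $E_YE_X$ has norm at most $1/2$ on mean-zero functions of $Y$.

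Set $v=\sum_{l\ge0}(E_YE_X)^l\Delta$ and $\tilde\Delta=v-E_Xv$. The two identities follow directly. Also $\|v\|_{L^2}\le2\|\Delta\|_{L^2}$, so
$$\mathbb E\tilde\Delta^2=\mathbb E[v\tilde\Delta]=\mathbb E[v\Delta]\le2\,\mathbb E\Delta^2.\qquad∎$$

*Proof of Theorem 3.2.* The hypothesis on $n$ gives $n\ge2\sqrt T\,d/\varepsilon$ and $n^2\ge\sqrt T(d/\varepsilon)^3$. If $\alpha>L^2\varepsilon^2/(8\lambda d^2)$, both conclusions follow at once. We may therefore use Lemma 3.1 with $k=d$.

**The instance.** Let $K=\lfloor\sqrt{T-1}\rfloor\ge\sqrt T/2$. Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^d$, and let position $j$ hold $Lx_j/\sqrt d$. Draw an independent uniform permutation $\rho$ of $[n]$. For $t=1,\dots,K^2$, request $t$ replaces position $\rho(t)$ by $0$. By (4), the errors
$$e_t=\frac{\lambda n\sqrt d}{L}\Theta_t-\sum_{l>t}x_{\rho(l)}\qquad\text{satisfy}\qquad\mathbb E\|e_t\|^2\le V:=\frac{2\lambda n^2d\alpha}{L^2}.$$

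For $t\le K^2$, define $m_{j,t}=\mathbb E[x_j\mid\rho,x_{-j},\Theta_{\le t}]$. We use three facts.

- **(a)** The sequence $(m_{j,t})_t$ is a martingale. Lemma 3.1, applied for each fixed $(\rho,x_{-j})$, gives $\mathbb E[\|m_{j,t}\|^2\mid\rho]\le7\varepsilon$.
- **(b)** If $j=\rho(t)$, later releases are independent of $x_j$ given $(\rho,x_{-j},\Theta_{\le t})$. In particular, $m_{j,t'}=m_{j,t}$ for $t'\ge t$. This is where statelessness enters.
- **(c)** The vector $m_{j,t}$ depends on $\rho$ only through $\rho(1),\dots,\rho(t)$. Given these entries, $x$ and $\Theta_{\le t}$, the rest of $\rho$ is uniformly ordered. So the law of $(m_{\rho(l),t'})_{t'\le t}$ is the same for all $l>t$.

**Choosing a block.** By (a), $\mathbb E\|m_{\rho(n),t}\|^2$ is nondecreasing in $t$ and at most $7\varepsilon$. Split the requests into $K$ blocks of length $K$. On some block $(t_0,t_1]$, this quantity increases by at most $7\varepsilon/K$. Put $\eta=\sqrt{\varepsilon/K}$. By (a) and (c),
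$$\|m_{\rho(l),t}-m_{\rho(l),t_0}\|_{L^2}\le\sqrt7\,\eta\qquad\text{for }t_0\le t\le t_1\text{ and }l>t.\tag{5}$$

Let $e=e_{t_1}$. Let $J=\{\rho(t):t_0<t\le t_1\}$ be the positions deleted in the block. Let $R=\{\rho(l):l>K^2\}$ be those never deleted, so that $|R|\ge n/2\ge K$.

**The deletion steps.** For $t_0<t\le t_1$ and $j=\rho(t)$, put $\Delta_t=m_{j,t}-m_{j,t-1}$. Condition on $(\rho,x_{-j},\Theta_{\le t-1})$. By objective (1.) and Pinsker's inequality, Lemma C.1 applies with $X=x_j$ and $Y=\Theta_t$. It gives $\tilde\Delta_t$ with
$$\mathbb E[\tilde\Delta_t\mid\rho,x,\Theta_{\le t-1}]=0,\qquad\mathbb E[\tilde\Delta_t\mid\rho,x_{-j},\Theta_{\le t}]=\Delta_t,\qquad\mathbb E\|\tilde\Delta_t\|^2\le14\varepsilon.$$
The first identity makes the $\tilde\Delta_t$ orthogonal. By (b), $\mathbb E[e\mid\rho,x,\Theta_{\le t}]$ does not depend on $x_j$. The second identity therefore gives
$$\mathbb E\langle e,\tilde\Delta_t\rangle=\mathbb E\langle e,\Delta_t\rangle.\tag{6}$$

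**A small test vector.** With sums over $t_0<t\le t_1$, define
$$\Psi=\operatorname{avg}_Rm_{j,t_1}-\frac1K\sum_t\big(m_{\rho(t),t-1}+\tilde\Delta_t\big).$$
It splits into four terms:
$$\begin{aligned}\Psi={}&\big(\operatorname{avg}_Rm_{j,t_0}-\operatorname{avg}_Jm_{j,t_0}\big)+\operatorname{avg}_R(m_{j,t_1}-m_{j,t_0})\\&-\frac1K\sum_t(m_{\rho(t),t-1}-m_{\rho(t),t_0})-\frac1K\sum_t\tilde\Delta_t.\end{aligned}$$

By (c), $R$ and $J$ are uniform samples without replacement from the positions present at time $t_0$, each of size at least $K$. Each sample mean is thus within $\sqrt7\eta$ of the population mean in $L^2$. So the first term has $L^2$ norm at most $2\sqrt7\eta$.

The second and third terms are each at most $\sqrt7\eta$ by (5). The fourth is at most $\sqrt{14}\eta$ by orthogonality. Hence $\|\Psi\|_{L^2}\le15\eta$.

**Its correlation with the error is large.** For $j\in R$, the vector $e+x_j$ is a function of $(\rho,x_{-j},\Theta_{t_1})$. Therefore $\mathbb E\langle e+x_j,m_{j,t_1}-x_j\rangle=0$, which gives
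$$\mathbb E\langle e,m_{j,t_1}\rangle=\mathbb E\langle e,x_j\rangle+d-\mathbb E\|m_{j,t_1}\|^2\ge\mathbb E\langle e,x_j\rangle+\tfrac34d.$$
For $j\in J$, the vector $e$ itself is such a function, so $\mathbb E\langle e,m_{j,t_1}\rangle=\mathbb E\langle e,x_j\rangle$. Both statements hold conditionally on $\rho$. Combining them with (b) and (6),
$$\mathbb E\langle e,\Psi\rangle\ge\tfrac34d+\mathbb E\langle e,\operatorname{avg}_Rx_j\rangle-\mathbb E\langle e,\operatorname{avg}_Jx_j\rangle.$$

The middle term has magnitude at most $\sqrt{2Vd/n}\le\eta\sqrt V$. The last has magnitude at most $\sqrt{Vd/K}$.

Under objective (2.), the last term is also at most $\sqrt{2V\varepsilon_{\rm dd}}$. To see this, fix $(\rho,x_{-j})$ with $j=\rho(t)\in J$. Then $e$ is a post-processing of $\Theta_t$, and Lemma B.1 applies at level $\varepsilon_{\rm dd}$.

Since $\mathbb E\langle e,\Psi\rangle\le15\eta\sqrt V$, we obtain
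$$\tfrac34d\le\sqrt V\Big(16\sqrt{\varepsilon/K}+\sqrt{\min\{2\varepsilon_{\rm dd},\,d/K\}}\Big).$$
If $\varepsilon_{\rm dd}\le\varepsilon/\sqrt T\le\varepsilon/K$, this gives $V\ge d^2K/(576\varepsilon)$. Without objective (2.), it gives $V\ge cdK$. Substituting the definition of $V$ proves both claims. ∎

### C.3 Proof of Theorem 3.3

The rescaling $\ell\mapsto\frac{L^2}{\lambda}\ell(\lambda\,\cdot/L)$ reduces the claim to $L=\lambda=1$ and a $1$-smooth loss. If $\alpha>\varepsilon^2/8$, the claim follows from the condition on $n$.

Otherwise Lemma 3.1 applies with $k=1$. Its proof did not use statelessness. For two hypotheses, the total variation distance equals $\mathbb E|m|$. So changing one record moves the law of the observed releases by at most $\sqrt{7\varepsilon}$. Changing $b=\lfloor(28\varepsilon)^{-1/2}\rfloor\ge1$ records moves it by at most $1/2$.

**The loss.** Let $d_2=\lceil d/2\rceil$ and $N=Kd_2$, and write $\theta''$ for the last $d_2$ coordinates of $\theta$. We use three ingredients.

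- Points $v_1,\dots,v_K$ supported on the first $\lfloor d/2\rfloor$ coordinates, with norms at most $1/4$ and pairwise distances at least $1/8$. They exist by a volume argument, since $K\le2^{\lfloor d/2\rfloor}$.
- A smooth radial function $\psi$ that equals $1$ within radius $1/32$ and vanishes beyond radius $1/16$.
- A radial function $h(\theta)=\chi(\|\theta\|)$, where $\chi$ is $C^2$, $\chi(t)=t^2/4$ on $[0,1/2]$, $0\le\chi''\le1/2$ and $\chi'\le1/2$.

For $x=(x^{(1)},\dots,x^{(K)})\in\{\pm1\}^N$, define
$$\ell(\theta;x)=h(\theta)-\frac{c_0}{\sqrt{d_2}}\sum_{k=1}^K\psi(\theta-v_k)\,\langle x^{(k)},\theta''\rangle.$$
The summands are nonzero on disjoint subsets of the region where $\nabla^2h=I/2$. After division by $\sqrt{d_2}$, their gradients and Hessians are bounded by an absolute constant. So for a small absolute $c_0\le1/32$, the loss is convex, $1$-Lipschitz and $1$-smooth. The universe consists of these records and the linear records.

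**The requester.** Draw $x_1,\dots,x_N$ independently and uniformly, and put $\Sigma=\sum_jx_j$. The database holds $b$ copies of each $x_j$, which occupy $bN\le n/2$ positions. Let $\mu=1+bN/(2n)$.

At step $(k-1)\lceil n/r\rceil$, for $k=1,\dots,K$, all other positions hold the linear record $\frac{\mu n}{n-bN}v_k$, whose norm is below $1$. The requester rewrites these positions between consecutive such steps. The $K\le p$ steps lie in an interval of $T$ steps, and we take them as the observed ones.

At the $k$th observed step, within distance $1/32$ of $v_k$, the objective equals
$$\frac\mu2\|\theta\|^2-\mu\langle v_k,\theta\rangle-\frac{c_0b}{n\sqrt{d_2}}\langle\Sigma^{(k)},\theta''\rangle.$$
Its stationary point lies within $c_0/2$ of $v_k$ and has $\theta''=\frac{c_0b}{\mu n\sqrt{d_2}}\Sigma^{(k)}$. By convexity it is the global minimizer. Hence, by (4), the observed releases give an estimator $\hat\Sigma$ with
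$$\mathbb E\|\hat\Sigma-\Sigma\|^2=O(Nn^2\alpha/b^2).\tag{7}$$

**Fingerprinting.** Let $P_x$ be the density of the observed releases, where now $x=(x_1,\dots,x_N)$. Let $x^{j\to y}$ denote $x$ with $x_j$ replaced by $y$. For $y$ uniform on $\{\pm1\}^N$, define
$$w_j(y)=\min\{1,P_{x^{j\to y}}/P_x\},\qquad Y_j=\mathbb E_y[(x_j-y)\,w_j(y)].$$
The density $P_xw_j(y)=\min\{P_x,P_{x^{j\to y}}\}$ has mass at least $1/2$ and is symmetric in $x_j$ and $y$. By that symmetry, $\mathbb E\langle\Sigma-x_j-\hat\Sigma,Y_j\rangle=0$. The quantity $\langle x_j,x_j-y\rangle$ is nonnegative and has mean $N$. Therefore
$$\mathbb E\langle\Sigma-\hat\Sigma,Y_j\rangle\ge N/2.$$

Let $X$ be the $N\times N$ matrix with columns $x_j$. We have $0\le\mathbb E_yw_j\le1$, and Bessel's inequality gives $\|\mathbb E_y[y\,w_j(y)]\|\le1$. Thus
$$\Big\|\frac1N\sum_jY_j\Big\|\le\frac{\|X\|_{\rm op}}{\sqrt N}+1.$$
A square matrix of independent uniform signs has $\mathbb E\|X\|_{\rm op}^2=O(N)$ [23, Theorem 4.4.5]. By Cauchy–Schwarz, $\mathbb E\|\hat\Sigma-\Sigma\|^2=\Omega(N^2)$. Together with (7), this gives $\alpha=\Omega(Nb^2/n^2)=\Omega(dK/(\varepsilon n^2))$. ∎

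## D Proofs for Section 4

Throughout, put $\omega=\kappa/n$ and $S=L/(n\sigma)$. The parameter choices give
$$q\omega\le10^{-2},\qquad pqd\omega^2\le10^{-4}\varepsilon,\qquad qMS^2=10^{-4}\varepsilon,\qquad 1/\gamma\le M.\tag{8}$$
Moreover, $\gamma\ge\omega r$ whenever $\gamma<1$.

### D.1 The Solver

**Lemma D.1.** Algorithm 1 stops almost surely, and its output has the law of $\Phi_D(z)+\nu W$. For a possibly random input, it uses $O\big(n+n\frac{\log(2+\Gamma)}{\log(n/\kappa)}\big)$ gradients in expectation, where $\Gamma=4d\sqrt\kappa\,\|\nabla G(w_0)\|_{L^2}/(\lambda\nu)$.

*Proof.* Let $\varrho_k=\|\nabla G(w_k)\|/\lambda$. By strong convexity, $\|w_k-\Phi_D(z)\|\le\varrho_k$. So the output is the grid point nearest to $\Phi_D(z)$, whatever the stopping time. Since the grid shift is uniform, the rounding error has the law of $\nu W$.

We use the following result [19, Theorem 1]. Let $G$ be a $\lambda$-strongly convex average of convex $\Lambda$-smooth functions. An SVRG epoch with $m$ inner steps of size $\eta$, returning a uniformly chosen inner iterate, multiplies expected suboptimality by at most
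$$\frac1{\lambda\eta(1-2\Lambda\eta)m}+\frac{2\Lambda\eta}{1-2\Lambda\eta}.$$
Here $\Lambda=\lambda\kappa$, $m=n$ and $\Lambda\eta=\sqrt{\kappa/n}\le0.1$. The factor is therefore at most $\chi:=4\sqrt{\kappa/n}\le(\kappa/n)^{1/6}$. Smoothness and strong convexity then give $\mathbb E\varrho_k^2\le\kappa\chi^k\,\mathbb E\varrho_0^2$.

The stopping test can fail at epoch $k$ only if $\Phi_D(z)$ is within $2\varrho_k$ of a cube boundary. The iterates are independent of $U$, so this has probability at most $4d\,\mathbb E\varrho_k/\nu\le\Gamma\chi^{k/2}$. Summing $\min\{1,\Gamma\chi^{k/2}\}$ over $k$ bounds the expected number of epochs. Each epoch costs $O(n)$ gradients. ∎

### D.2 The Perturbation Process

By Lemma D.1, we can represent a run as
$$\Theta_t=\Phi_{D_t}(Z_t)+\nu W_t,\qquad g_t=\nabla F_{D_t}(\Theta_t),\qquad Z_{t+1}=ag_t+\sqrt{1-a^2}\,\sigma\xi_{t+1}.$$
Here $Z_0=\sigma\xi_0$, and all $\xi_t,W_t$ are independent. Define the ideal process
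$$\bar Z_0=Z_0,\qquad\bar Z_{t+1}=a\bar Z_t+\sqrt{1-a^2}\,\sigma\xi_{t+1}.$$
Whatever the requester does, $\bar Z$ is a centered Gaussian process with covariance $\sigma^2a^{|t-t'|}I$.

Suppose $k\ge1$ fixed requests turn $D$ into $\tilde D$, starting from the model $\theta$. Their *ideal law* is the law of
$$\Phi_{\tilde D}\big(b\nabla F_D(\theta)+s\xi\big)+\nu W,\qquad b=a^k,\quad s^2=(1-b^2)\sigma^2.\tag{9}$$
For $k=1$, this is exactly the law of $\bar A$.

**Lemma D.2 (Rounding errors do not accumulate).**

1. For every requester, $\|g_t-\bar Z_t\|\le\sigma$ and $\|Z_t-\bar Z_t\|\le\sigma$.
2. The true law after $k$ fixed requests and the ideal law (9) have order-$\bar q$ divergence at most $\bar q\zeta/2$ in both directions.
3. For a non-adaptive requester, the same bound holds between $\Theta_i$ and $A(D_i)$.

*Proof.* By smoothness, $\delta_t=g_t-Z_t$ has norm at most $\lambda\kappa\nu\sqrt d=\sigma\sqrt{\gamma^3\zeta}$. Any sum of the form $\sum_{l\le t}a^{t-l}\delta_l$ thus has norm at most $\sigma\sqrt{\gamma\zeta}\le\sigma$. Both differences in part 1 are such sums.

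For part 2, let the requests occupy steps $t+1,\dots,t'$. Unrolling the recursion,
$$Z_{t'}=bg_t+\sqrt{1-a^2}\,\sigma\sum_{l=t+1}^{t'}a^{t'-l}\xi_l+\sum_{l=t+1}^{t'-1}a^{t'-l}\delta_l.$$
Dropping the last sum gives the ideal perturbation in (9). Condition on all randomness before step $t'$. The true and ideal perturbations are then Gaussian with variance $(1-a^2)\sigma^2\ge\gamma\sigma^2$, and their means differ by at most $\sigma\sqrt{\gamma\zeta}$. Equation (2) and post-processing finish the argument.

Part 3 follows in the same way by comparing $Z_i$ with $\bar Z_i\sim\mathcal N(0,\sigma^2I)$, since $D_i$ is deterministic. ∎

**Lemma D.3 (Privacy loss between two observations).** Let $D,D'$ differ in at most one position, and let the same $k$ requests turn them into $\tilde D,\tilde D'$. Fix $\theta$, and put $g=\nabla F_D(\theta)$ and $w=\min\{1,\gamma k\}$. For $\bar q\le8q$, the two ideal laws satisfy
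$$R_{\bar q}(P\|P')\le\bar q(2\mu^2+4d\omega^2),$$
where $\mu^2\le16S^2/\gamma$ always, and more precisely
$$\mu^2\le\begin{cases}0&\text{if }D=D',\\ 4S^2/\gamma&\text{if }\tilde D=\tilde D',\\ 64wS^2+2\omega^2(1-b)\|g\|^2/\sigma^2&\text{otherwise.}\end{cases}$$
The same divergence bound holds for $A(D)$ and $A(D')$, with $\mu^2\le4S^2$.

*Proof.* Let $f=F_{D'}-F_D$ and $\tilde f=F_{\tilde D'}-F_{\tilde D}$, so that $\tilde f\in\{0,f\}$. We have $\|\nabla f\|\le2L/n$. We also have $\|\nabla^2f\|_{\rm op}\le\beta/n$, because both loss Hessians lie between $0$ and $\beta I$.

Adding $\nu W$ is post-processing, so we omit it. Change variables by the bijection $\vartheta(y)=\Phi_{\tilde D}(bg+sy)$. Under $P$, the vector $y$ is standard Gaussian. Under $P'$, the vector $y+h(y)$ is standard Gaussian, where
$$h(y)=\frac{\nabla\tilde f(\vartheta(y))-b\nabla f(\theta)}{s}.$$
Since $\vartheta$ is $(s/\lambda)$-Lipschitz, $\|\nabla h\|_{\rm op}\le\beta/(\lambda n)\le\omega$. By (8), Lemma B.3 applies with $\mu=\|h(0)\|$.

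It remains to bound $\mu$. We use
$$\max\{\gamma,w/2\}\le1-b\le w\qquad\text{and}\qquad s^2\ge(1-b)\sigma^2.$$
In all cases $s\mu\le4L/n$, and $s\mu\le2L/n$ if $\tilde f=0$. This proves the general bound and the second case, and also the third case when $w=1$. In the first case $h=0$.

Now let $\tilde f=f$ and $w=\gamma k<1$. Then $\gamma<1$, so $\omega rk\le w$. At most $rk$ records have changed, so
$$\lambda\|\vartheta(0)-\theta\|\le\|bg-\nabla F_{\tilde D}(\theta)\|\le(1-b)\|g\|+2Lrk/n.$$
Consequently,
$$s\mu\le(1-b)\frac{2L}n+\frac\beta n\|\vartheta(0)-\theta\|\le\frac{4wL}n+\omega(1-b)\|g\|.$$
Squaring and dividing by $s^2$ gives the third case. The claim for $A$ is the same calculation with $b=0$ and no edits. ∎

**Lemma D.4.** Fix $0=t_0<\dots<t_m$ and let $b_l=a^{t_l-t_{l-1}}$. Then
$$X=\sum_{l=1}^m(1-b_l)\|\bar Z_{t_{l-1}}\|^2/\sigma^2$$
satisfies $\mathbb Ee^{vX}\le e^{2vdm}$ for $0\le v\le1/8$.

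*Proof.* The variable $X$ is a sum of independent $\chi^2_d$ variables. Their weights $\lambda_l\ge0$ are the eigenvalues of the matrix
$$B_{kl}=a^{|t_{k-1}-t_{l-1}|}(1-b_l).$$
For $l\ge k$, we have $B_{kl}=a^{t_{l-1}-t_{k-1}}-a^{t_l-t_{k-1}}$. For $l<k$, we have $B_{kl}\le a^{t_{k-1}-t_l}-a^{t_{k-1}-t_{l-1}}$. Both parts of row $k$ telescope to at most $1$, so every $\lambda_l\le2$. Also $\sum_l\lambda_l=\operatorname{tr}B\le m$. Hence
$$\mathbb Ee^{vX}=\prod_l(1-2v\lambda_l)^{-d/2}\le e^{2vdm}.\qquad∎$$

### D.3 Proof of Theorem 4.1

**(1.) Privacy.** Apply Lemma D.3 with $k=1$. By (8), both algorithms have divergence at most $q(32S^2/\gamma+4d\omega^2)\le\varepsilon$.

**(2.) Non-adaptive deletion.** For fixed requests with $\langle j,y\rangle\in u_i$, the database $D_i$ is a function of $D_0\circ\langle j,y\rangle$. So $A(D_i)$ is a valid reference. Lemma D.2 bounds the divergence from it by $q\zeta/2\le\varepsilon_{\rm dd}$.

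**(3.) Adaptive deletion.** Fix the requester, the step $i$, and the last request $u\ni\langle j,y\rangle$. Our reference is the model at step $i$ of the same interaction started from $D_0'=D_0\circ\langle j,y\rangle$.

List the observed steps before $i$, together with $0$ and $i$, as $0=t_0<\dots<t_m=i$. Then $m\le p+1$. By post-processing, it suffices to bound the divergence between the two laws $P,P'$ of $(\Theta_{t_0},\dots,\Theta_{t_m})$.

Let $w_l=\min\{1,\gamma(t_l-t_{l-1})\}$. If $\gamma=1$, then $\sum_lw_l\le p+1\le2M$. Otherwise, all gaps except the first and last lie in the observation interval, so $\sum_lw_l\le2+\gamma T\le3M$.

Given the same values of $\Theta_{t_0},\dots,\Theta_{t_{l-1}}$, both runs receive the same fixed requests up to step $t_l$. Their databases therefore differ in at most position $j$. We pass from the first true conditional law to its ideal law, then to the second ideal law, and then to the second true law. By (3) and Lemmas D.2 and D.3, the conditional divergence of order $2q$ is at most
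$$c_l=24q\mu_l^2+48qd\omega^2+12q\zeta.$$
The same bound holds for $l=0$, with $\mu_0^2\le4S^2$.

The two databases become equal in at most one gap, and they stay equal afterwards. Also $\|g_t\|^2\le2\|\bar Z_t\|^2+2\sigma^2$. So along every run from $D_0$, Lemma D.3 gives
$$\sum_{l=0}^m\mu_l^2\le\frac{8S^2}\gamma+64S^2\sum_{l=1}^mw_l+4\omega^2(X+m)\le200MS^2+4\omega^2(X+m).$$

Now apply Lemma B.2, and then Lemma D.4 with $v=192q(q-1)\omega^2\le1/8$. This gives
$$R_q(P\|P')\le4800\,qMS^2+(m+1)\,q\,(336d\omega^2+12\zeta).$$
Since $m+1\le3p$, the relations (8) and the choice of $\zeta$ bound the right side by $0.48\varepsilon+0.11\varepsilon+0.36\varepsilon<\varepsilon$.

**(4.) Accuracy.** By strong convexity and Lemma D.2,
$$\operatorname{err}(\Theta_t;D_t)\le\frac{\mathbb E\|g_t\|^2}{2\lambda}\le\frac{(\sigma\sqrt d+\sigma)^2}{2\lambda}\le\frac{2d\sigma^2}{\lambda}.$$

**(5.) Computation.** Recovering $g_{t-1}$ takes $n$ gradients. The solver then starts from a point with
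$$\|\nabla G(w_0)\|\le2rL/n+\|g_{t-1}\|+\|Z_t\|.$$
By Lemma D.2, the $L^2$ norm of this quantity is at most $2rL/n+4\sigma\sqrt d$. Hence
$$\Gamma\le\frac{4(d\kappa)^{3/2}(2rS+4\sqrt d)}{\sqrt{\gamma^3\zeta}}.$$
We have $S\le\sqrt{\varepsilon/q}$, $1/\gamma\le p$, $1/\zeta\le100p(1+q/\varepsilon_{\rm dd})$ and $H\ge2$. Therefore $\log(2+\Gamma)=O(\log H)$, and Lemma D.1 gives the stated cost. ∎
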